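# Positive definite kernels from regularized Kullback-Leibler and Rényi divergences in reproducing kernel Hilbert space and Gaussian process settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Rényi divergences on a reproducing kernel Hilbert space (RKHS) compare arbitrary probability measures through their kernel means and covariance operators. We determine when they give rise to positive definite kernels on these measures. Let $S_r^\gamma$ be the symmetrized divergence of order $r\in[0,1]$ with regularization $\gamma>0$. For Gaussian, Laplace, Matérn and all other scale mixtures of Gaussian kernels on $\mathbb R^d$, $d\ge2$, we show that $\exp(-\sigma S_r^\gamma)$, $\sigma>0$, is positive definite *if and only if $r=1/2$ and $4\sigma$ is an integer*. This holds for each fixed $\gamma$ and on every weakly open set of measures. We also find all continuous functions of $S_r^\gamma$ that are positive definite for every $\gamma$. For the Kullback-Leibler divergence, these are only the constants. On the real line the answer depends on the kernel. For stationary Gaussian processes, every $\sigma$ is admissible at order $1/2$ under a Cauchy sampling measure, but only the multiples of $1/4$ are admissible under a Gaussian one.

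## 1. Introduction

Divergences between Gaussian measures and between symmetric positive definite (SPD) matrices are often turned into kernels of the form $\exp(-\sigma D)$, with the bandwidth $\sigma$ selected from data. Support vector machines and Gaussian process regression on distributions require such a kernel to be positive definite. For the symmetric Log-Determinant divergence on $n\times n$ SPD matrices, the admissible bandwidths consist of finitely many points and a half-line (Gindikin, 1975; Sra, 2016).

**RKHS setting.** A kernel $K$ associates with each probability measure a Gaussian measure on its RKHS. Minh (2022) used regularized Kullback-Leibler (KL) and Rényi divergences between these Gaussian measures as divergences between the original measures, and showed that they can be estimated from Gram matrices at dimension-independent rates. We ask: *for which orders and bandwidths do these divergences define positive definite kernels on probability measures?*

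The matrix result does not answer this question. Measures on $m$ given points have $m-1$ parameters, so their covariance operators form a thin subset of a cone whose dimension is of order $m^2$. The regularization also keeps this subset away from the boundary of the cone. Indeed, for the Laplace kernel on the line and uncentered covariance operators, every bandwidth is admissible at order $1/2$, although the RKHS is infinite-dimensional.

**Gaussian process setting.** Minh (2022) also applies the divergences to Gaussian processes with paths in $\mathcal L^2(T,\nu)$. For stationary processes we show that the admissible bandwidths depend on the sampling measure $\nu$.

**Contributions.**

1. For the usual kernels on $\mathbb R^d$, $d\ge2$, and each fixed regularization, we find all admissible orders and bandwidths (Theorem 3).
2. We prove a Schoenberg-type theorem describing all functions of the divergence that are positive definite for every regularization (Theorem 4).
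3. We construct finitely supported signed measures whose covariance operators have top eigenspaces of arbitrarily large dimension, with no quadratic relations (Theorem 9). This is the main step, and for non-smooth kernels it rests on the Borsuk-Ulam theorem.
4. We find the admissible bandwidths at order $1/2$ for stationary Gaussian processes on the line, under Cauchy and Gaussian sampling (Theorem 10).

**Related work.** The kernel with $r=1/2$ and $\sigma=1/4$ is the regularized Bhattacharyya kernel of Kondor and Jebara (2003), and the positive definiteness of its integer powers is known. Our contribution is the converse. Cuturi et al. (2005) obtained a related determinant kernel from the covariance of the mixture of two measures. Moreno et al. (2003) proposed exponentiating the symmetrized KL divergence. Harandi et al. (2014) used this and the Log-Determinant kernel on RKHS covariance operators, with a different regularization, and noted the lack of a proof of positive definiteness in the KL case.

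For uncentered operators without means, the question is related to the existence of multivariate gamma laws. Griffiths (1984), Bapat (1989) and Eisenbaum and Kaspi (2006) characterized the covariances that admit *all* degrees of freedom. Brändén (2012), building on Scott and Sokal (2014), showed that only integers work for *all* covariance matrices at once. There the matrix can be chosen freely. Here the kernel and the dimension $d$ are prescribed, and the centered covariance operator is nonlinear in the measure.

## 2. Finite-dimensional setting

We normalize the Rényi divergence as in Minh (2022). For Gaussian densities $p_i=\mathcal N(m_i,C_i)$ on $\mathbb R^n$ and $0<r<1$, put $\bar C=(1-r)C_1+rC_2$. Then

$$
D_{\mathrm R,r}(p_1\|p_2)=\frac12\langle m_1-m_2,\bar C^{-1}(m_1-m_2)\rangle+\frac{1}{2r(1-r)}\log\frac{\det\bar C}{(\det C_1)^{1-r}(\det C_2)^r}.
$$

The limits $r\to1$ and $r\to0$ are the two KL divergences. At $r=1/2$,

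$$
\exp\left(-\tfrac14D_{\mathrm R,1/2}(p_1\|p_2)\right)=\int\sqrt{p_1p_2}\,dx. \tag{1}
$$

We call a kernel *positive definite* if all its Gram matrices are positive semidefinite. The kernel (1) and its integer powers have this property. We write $\mathbb N=\{1,2,\dots\}$.

**Theorem 1** (Gindikin, 1975; in this form, Sra, 2016). *Let $s>0$. The kernel $\det(A+B)^{-s/2}$ is positive definite on the $n\times n$ SPD matrices if and only if $s\in\mathbb N$ or $s>n-1$.*

For the other orders there is already an obstruction when $n=1$. The average of the two divergences of order $r$ between $\mathcal N(0,e^x)$ and $\mathcal N(0,e^{x'})$ is $h_r(x-x')$, where

$$
h_r(x)=\frac{\log\left[1+2r(1-r)(\cosh x-1)\right]}{4r(1-r)},\qquad h_0(x)=h_1(x)=\frac{\cosh x-1}{2}.
$$

**Lemma 2.** *If $r\ne1/2$ and $\sigma>0$, then $\exp(-\sigma h_r(x-x'))$ is not positive definite on $\mathbb R$.*

This is a standard type of fact about analytic characteristic functions. A short proof is included in the appendix.

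## 3. Regularized divergences in RKHS

For Gaussian measures on a separable Hilbert space and $\gamma>0$, the regularized divergence is

$$
\begin{aligned}
D^\gamma_{\mathrm R,r}[\mathcal N(m_1,C_1)\|\mathcal N(m_2,C_2)]
&=\frac12\langle m_1-m_2,(\bar C+\gamma I)^{-1}(m_1-m_2)\rangle\\
&\quad+\frac{1}{2r(1-r)}\log\frac{\det(I+\bar C/\gamma)}{\det(I+C_1/\gamma)^{1-r}\det(I+C_2/\gamma)^r},
\end{aligned}
$$

with the cases $r=0,1$ defined as limits. The Fredholm determinants may be replaced by Hilbert-Carleman determinants, because the traces cancel. For every $r\in[0,1]$ the divergence is continuous with respect to the norm of the means and the Hilbert-Schmidt norm of the covariances (Simon, 1977; Minh, 2022).

We assume that the kernel $K$ on $\mathbb R^d$ satisfies *one* of the following.

- **(A1)** $d\ge2$ and $K(x,y)=\int e^{-u\|x-y\|^2}d\eta(u)$ for a finite nonzero measure $\eta$ on $(0,\infty)$.
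- **(A2)** $d\ge2$, and $K$ is translation-invariant, is $C^\infty$, vanishes at infinity, and has a spectral measure of full support.
- **(A3)** $d=1$ and $K$ is a Gaussian kernel.

Assumption A1 covers the Gaussian, Laplace, Matérn, power exponential and inverse multiquadric kernels. Let $\mathcal H$ be the RKHS of $K$, and write $K_x=K(x,\cdot)$, $\kappa^2=K(0,0)$ and $\mathcal H_X=\operatorname{span}\{K_x:x\in X\}$. For a finite signed measure $\rho$ define

$$
\mu_\rho=\int K_x\,d\rho(x),\qquad L_\rho=\int K_x\otimes K_x\,d\rho(x).
$$

Fix $a,b\in\{0,1\}$. For positive $\rho$ of mass at most one, or of any finite mass when $b=0$, set

$$
G_\rho=\mathcal N(a\mu_\rho,\;L_\rho-b\,\mu_\rho\otimes\mu_\rho),\qquad
S_r^\gamma(\rho,\rho')=\tfrac12\left[D^\gamma_{\mathrm R,r}(G_\rho\|G_{\rho'})+D^\gamma_{\mathrm R,r}(G_{\rho'}\|G_\rho)\right].
$$

The choice $a=b=1$ gives the divergences between probability measures in Minh (2022), and $a=0$, $b=1$ gives his Log-Determinant divergences between covariance operators, up to a factor $1/2$. The choices with $b=0$ are the embeddings of Santoro and Panaretos (2025). At $r=1/2$ the symmetrization has no effect.

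Let $\mathcal P$ be the set of Borel probability measures on $\mathbb R^d$. The squared norms $\|\mu_\rho-\mu_{\rho'}\|^2$ and $\|L_\rho-L_{\rho'}\|_{\rm HS}^2$ are the integrals of $K$ and $K^2$ against $(\rho-\rho')^{\otimes2}$. Hence $S_r^\gamma$ is continuous under weak convergence.

## 4. Positive definite kernels in the RKHS setting

The following is our main result.

**Theorem 3 (Admissible orders and bandwidths).** *Assume one of A1-A3. Let $a,b\in\{0,1\}$, $r\in[0,1]$, $\gamma>0$ and $\sigma>0$ be fixed. The following are equivalent.*

1. *The kernel $\exp(-\sigma S_r^\gamma)$ is positive definite on $\mathcal P$.*
2. *It is positive definite on the set of empirical measures contained in some nonempty weakly open subset of $\mathcal P$.*
3. *$r=1/2$ and $4\sigma\in\mathbb N$.*

Thus no interval of bandwidths is admissible, however large $\gamma$ is and however close together the measures are. One may try to replace the exponential by another profile, such as $e^{-\sqrt t}$ or $(1+t)^{-1}$. The next result shows that nothing new is obtained if the kernel is to be valid for all regularizations.

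**Theorem 4 (Schoenberg-type theorem).** *Assume one of A1-A3 and fix $a,b,r$. Let $\varphi:[0,\infty)\to\mathbb R$ be continuous. Then $\varphi(S_r^\gamma)$ is positive definite on $\mathcal P$ for every $\gamma>0$ if and only if*

$$
\varphi(t)=\sum_{k=0}^\infty c_ke^{-kt/4},\qquad c_k\ge0,\quad\sum_kc_k<\infty,
$$

*where $c_k=0$ for all $k\ge1$ when $r\ne1/2$. For necessity, it suffices to assume positive definiteness along one sequence $\gamma\to0$.*

**Corollary 5.** *Under the same assumptions, there is no unbounded continuous $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(S_r^\gamma)$ is a squared Hilbert space distance for every $\gamma>0$. In particular, no positive power of $S_r^\gamma$ has this property.*

The condition $d\ge2$ cannot be dropped from A1. This follows from the argument of Griffiths (1984) and Bapat (1989).

**Proposition 6 (Laplace kernel on the line).** *Let $K(x,y)=e^{-|x-y|}$ on $\mathbb R$ and $a=b=0$. Then $\exp(-\sigma S_{1/2}^\gamma)$ is positive definite on the finite positive Borel measures for all $\sigma,\gamma>0$.*

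## 5. Top eigenspaces of signed covariance operators

To prove Theorem 3, we continue the kernel analytically in the weights of the measure, up to a point where the regularized covariance degenerates on a large subspace. The relevant subspaces are the following.

**Definition 7.** A *top eigenspace* is a space $E=\ker(I-L_\tau)$, where $\tau$ is a finitely supported signed measure with $L_\tau\le I$. A space of functions with basis $f_1,\dots,f_n$ is *quadratically independent* if the products $f_if_j$, $i\le j$, are linearly independent.

Quadratic independence does not depend on the basis and passes to subspaces. It is the form taken here by the Arnold transversality condition for multiple eigenvalues (Colin de Verdière, 1988).

**Proposition 8 (Obstruction from a top eigenspace).** *Assume one of A1-A3, and suppose that there is a quadratically independent top eigenspace of dimension $n\ge2$. If $\exp(-\sigma S_{1/2}^\gamma)$ is positive definite on $\mathcal P$, then $4\sigma\in\mathbb N$ or $4\sigma>n-2$.*

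For centered operators, the term $-\mu_\rho\otimes\mu_\rho$ can destroy positivity before real weights reach the top eigenspace. The proof therefore uses complex weights, which reverse the sign of its real part.

**Theorem 9 (Large top eigenspaces).** *Under each of A1-A3 there are quadratically independent top eigenspaces of arbitrarily large dimension. Under A3, the measure $\tau$ and all functions in the eigenspace can be taken to be even.*

For smooth kernels in the plane, the eigenspaces are modeled on polynomials. This is related to the fact that $\mathbb R[x,y]$ has infinite Pythagoras number (Choi et al., 1982). For non-smooth kernels we raise the dimension one step at a time. We add a function located far away, and choose it by the Borsuk-Ulam theorem so that it decouples from the existing eigenspace.

## 6. Positive definite kernels between Gaussian processes

Let $T=\mathbb R$ carry a symmetric probability measure $\nu$. A centered stationary Gaussian process with continuous covariance $\Gamma(x-y)$ has the covariance operator $C_\Gamma f(x)=\int\Gamma(x-y)f(y)\,d\nu(y)$ on $\mathcal L^2(T,\nu)$. Let $\Lambda$ be its spectral measure and $\chi_\omega(x)=e^{i\omega x}$. Then

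$$
C_\Gamma f=\int\langle f,\chi_\omega\rangle\,\chi_\omega\,d\Lambda(\omega),\qquad
\langle\chi_\omega,\chi_{\omega'}\rangle=\hat\nu(\omega-\omega').
$$

After complexification, the isometry $\chi_\omega\mapsto K_\omega$ therefore carries $C_\Gamma$ to $L_\Lambda$ for the kernel $K(\omega,\omega')=\hat\nu(\omega-\omega')$. The divergence between two processes equals the divergence, with $a=b=0$, between their spectral measures. These range over the even finite positive measures.

**Theorem 10 (Dependence on the sampling measure).** *Fix $\gamma,\sigma>0$ and consider $\exp(-\sigma D^\gamma_{\mathrm R,1/2})$ on the centered stationary Gaussian processes on $\mathbb R$ with continuous covariance.*

1. *If $\nu$ is the standard Cauchy law, this kernel is always positive definite.*
2. *If $\nu$ is the standard Gaussian law, it is positive definite if and only if $4\sigma\in\mathbb N$.*

## 7. Conclusion and future work

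For the usual kernels in dimension at least two, the only positive definite exponentials of the symmetrized regularized Rényi divergences are the integer powers of the Bhattacharyya kernel. Together with the constants, they generate all profiles that are valid for every regularization.

Three questions remain open. The proofs do not bound the size of the first indefinite Gram matrix or its negative eigenvalue. We do not know whether Theorem 4 holds for a single fixed $\gamma$. We have also not determined the admissible bandwidths for centered operators with Laplace or Matérn kernels on the line.

## Appendix A. Proofs of main results

Three general lemmas used below are collected in Section A.5.

### A.1 Proofs for the finite-dimensional and RKHS settings

**Proof of Lemma 2.** On the imaginary axis, $1+2r(1-r)(\cosh z-1)\ge(1-2r)^2>0$. By periodicity, this function has positive real part on a strip $|\operatorname{Re}z|<2\delta$. Hence $g=e^{-\sigma h_r}$ is holomorphic on that strip. For $r=0,1$ it is entire.

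If $g(x-x')$ were positive definite, Lemma 14 would make $g(z-\bar w)$ positive definite on $|\operatorname{Re}z|<\delta$. The two points $0$ and $i\pi$ would give $g(i\pi)^2\le g(0)g(2\pi i)=1$. But $h_r(i\pi)<0$, so $g(i\pi)>1$. ∎

**Lemma 11.** *Let $\varphi$ be continuous. If $\varphi(S_r^\gamma)$ is positive definite on $\mathcal P$, then it is positive definite on the positive measures of mass at most one.*

**Proof.** Let $\omega_m$ be uniform on the points $(j,0,\dots,0)$, $1\le j\le m$. Since $K$ vanishes at infinity, $\|\mu_{\omega_m}\|\to0$ and $\|L_{\omega_m}\|_{\rm HS}\to0$. Replace each $\rho$ by $\rho+(1-\rho(\mathbb R^d))\omega_m$, let $m\to\infty$, and use Hilbert-Schmidt continuity. ∎

**Proof of Proposition 8.** Put $s=4\sigma$, and let $E=\ker(I-L_\tau)$ be the given eigenspace. Choose a finite set $X\supset\operatorname{supp}\tau$ on which the products of a basis of $E$ remain linearly independent. Then $E\subset\mathcal H_X$. We use matrices in an orthonormal basis of $\mathcal H_X$.

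(i) *Continuation.* Extend $\mu_z$ and $L_z$ linearly to complex weights $z\in\mathbb C^X$, and put

$$
M(z)=\gamma I+L_z-b\,\mu_z\mu_z^T,\qquad
W(z,w)=\tfrac12\left(M(z)+\overline{M(w)}\right),\qquad
\Delta(z,w)=\mu_z-\overline{\mu_w}.
$$

Let $V$ be the connected component of $0$ in the open set $\{z:\operatorname{Re}M(z)>0\}$. For $z,w\in V$, the matrix $W$ is complex symmetric with positive definite real part. Such matrices are invertible and form a convex set. On this set $\log\det$ has a holomorphic branch that is real on real matrices. Hence

$$
k(z,w)=(\det W)^{-s/2}\exp\left(-\frac{as}{8}\Delta^TW^{-1}\Delta\right)
$$

is holomorphic in $(z,\bar w)$ on $V\times V$. Positive weights $z,w$ of total mass less than one lie in $V$, and for them

$$
\exp(-\sigma S_{1/2}^\gamma(z,w))=\det M(z)^{s/4}\,k(z,w)\,\det M(w)^{s/4}.
$$

By Lemmas 11 and 14, $k$ is positive definite on all of $V$.

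(ii) *A boundary point.* Let $z_*=-\gamma(1+2ib)\tau$. Since $\operatorname{Re}(1+2i)^2=-3$,

$$
\operatorname{Re}M(\lambda z_*)=\gamma(I-\lambda L_\tau)+3b\gamma^2\lambda^2\mu_\tau\mu_\tau^T .
$$

Thus $\lambda z_*\in V$ for $0\le\lambda<1$. The matrix $M_0=\operatorname{Re}M(z_*)$ is positive semidefinite, with kernel

$$
E_0=\{f\in E:\ b\langle f,\mu_\tau\rangle=0\},\qquad n_0=\dim E_0\ge n-1.
$$

Let $P$ be the orthogonal projection onto $E_0$ and put $A_h=PL_hP$. A symmetric operator on $E_0$ that is orthogonal to all $A_h$, $h\in\mathbb R^X$, gives a quadratic relation on $X$, and so is zero. Hence $h\mapsto A_h$ maps $\mathbb R^X$ onto $\operatorname{Sym}(E_0)$.

(iii) *Rescaling.* Put $J_\varepsilon=\varepsilon^{-1/2}P+(I-P)$. Since $bP\mu_{z_*}=0$, the derivative of $M$ at $z_*$ in the direction $h$ has compression $A_h$ to $E_0$. As $\varepsilon\to0$, it follows that

$$
J_\varepsilon W(z_*+\varepsilon h,z_*+\varepsilon h')J_\varepsilon\longrightarrow M_0+\tfrac12\left(A_h+\overline{A_{h'}}\right), \tag{2}
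$$

uniformly for bounded $h,h'\in\mathbb C^X$.

Let $h$ be real with $A_h>0$ on $E_0$. Since $\operatorname{Re}A_{-z_*}=\gamma P$, we have $\operatorname{Re}A_{\tilde h}>0$ on $E_0$ for every $\tilde h$ on the segment from $-z_*$ to $h$. By (2), $\operatorname{Re}M(z_*+\varepsilon\tilde h)>0$ along the whole segment when $\varepsilon$ is small. Its first point is $(1-\varepsilon)z_*\in V$, so $z_*+\varepsilon h\in V$.

(iv) *The limit.* For two such directions $h,h'$,

$$
J_\varepsilon\Delta(z_*+\varepsilon h,z_*+\varepsilon h')\longrightarrow-4ib\gamma\mu_\tau,
$$

and this vector is orthogonal to $E_0$. The limit in (2) is block diagonal. Therefore $\Delta^TW^{-1}\Delta$ tends to a real number independent of $h$ and $h'$. For some constant $c>0$,

$$
\varepsilon^{n_0s/2}\,k(z_*+\varepsilon h,z_*+\varepsilon h')\longrightarrow c\,\det{}_{E_0}(A_h+A_{h'})^{-s/2}.
$$

The limit is thus positive definite on all $n_0\times n_0$ SPD matrices. Theorem 1 gives $s\in\mathbb N$ or $s>n_0-1\ge n-2$. ∎

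**Proof of Theorem 3.** (3)⇒(1). By (1), applied to $\mathcal N(m_i,C_i+\gamma I)$, the kernel $\exp(-D^\gamma_{\mathrm R,1/2}/4)$ is positive definite in finite dimensions. By finite-rank approximation, it is positive definite on all Gaussian measures on $\mathcal H$. So are its integer powers.

(1)⇒(2) is immediate.

(2)⇒(1). Empirical measures are dense, so the kernel is positive definite on an open set $O$ that contains a finitely supported measure $\rho_0$. Let $X\supset\operatorname{supp}\rho_0$ be finite. The kernel is real-analytic on the open simplex of probability vectors on $X$, and $O$ meets this simplex in a nonempty relatively open set. By Lemma 14 it is positive definite on the whole simplex. Continuity gives (1).

(1)⇒(3). By Lemma 11, the kernel is positive definite on $\{t\delta_0:0<t<1\}$. Put $v(t)=\gamma+\kappa^2(t-bt^2)$, and abbreviate $v=v(t)$, $\tilde v=v(t')$. Then

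$$
S_r^\gamma(t\delta_0,t'\delta_0)=h_r\left(\log\frac v{\tilde v}\right)+\frac{a\kappa^2(t-t')^2}{4}\left[\frac1{(1-r)v+r\tilde v}+\frac1{rv+(1-r)\tilde v}\right].
$$

This expression is real-analytic for $t,t'$ in the interval $\{v>0\}$, so Lemma 14 extends positive definiteness to that interval. Its left endpoint $t_*$ is a simple zero of $v$. Substitute $t=t_*+\varepsilon e^x$ and $t'=t_*+\varepsilon e^{x'}$. As $\varepsilon\to0$, the expression tends to $h_r(x-x')$. Lemma 2 forces $r=1/2$. Proposition 8 and Theorem 9 then give $4\sigma\in\mathbb N$. ∎

**Proof of Theorem 4.** Sufficiency follows from Theorem 3. For necessity, let $S^0$ denote $S_r^1$ with $a=b=0$. For finitely supported positive measures $\rho,\rho'$,

$$
S_r^\gamma(\gamma\rho,\gamma\rho')\to S^0(\rho,\rho')\qquad(\gamma\to0).
$$

Indeed, the covariance of $G_{\gamma\rho}$ divided by $\gamma$ is $L_\rho-b\gamma\mu_\rho\otimes\mu_\rho$, and its mean divided by $\sqrt\gamma$ is $a\sqrt\gamma\mu_\rho$. By Lemma 11, $\varphi(S^0)$ is positive definite on these measures.

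Add $m$ atoms with weights $(e^{x_j}-1)/\kappa^2$, $x_j\ge0$, and move them away from each other and from the original supports. The Gram matrix becomes block diagonal in the limit. Hence

$$
\varphi\Big(S^0(\rho,\rho')+\sum_{j=1}^m h_r(x_j-x_j')\Big)
$$

is positive definite in $(\rho,x)$. A common shift removes the restriction $x_j\ge0$. Now replace each coordinate by $N$ coordinates equal to $2\xi_j/\sqrt N$ and let $N\to\infty$. Since $h_r(x)=x^2/4+O(x^4)$, the kernel $\varphi(S^0(\rho,\rho')+\|\xi-\xi'\|^2)$ is positive definite, for $\xi$ in any $\mathbb R^m$.

By Schoenberg (1938), a continuous function $\psi$ such that $\psi(\|\xi-\xi'\|^2)$ is positive definite on every $\mathbb R^m$ is the Laplace transform of a finite positive measure on $[0,\infty)$. Thus $\varphi(t)=\int e^{-\sigma t}d\zeta(\sigma)$ for such a measure $\zeta$. For real $\alpha_i$ and measures $\rho_i$, the same theorem applies to

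$$
\psi(t)=\sum_{i,j}\alpha_i\alpha_j\varphi(S^0(\rho_i,\rho_j)+t)
=\int e^{-\sigma t}\Big[\sum_{i,j}\alpha_i\alpha_je^{-\sigma S^0(\rho_i,\rho_j)}\Big]d\zeta(\sigma).
$$

By uniqueness of Laplace transforms, the bracket is nonnegative $\zeta$-almost everywhere, and hence on $\operatorname{supp}\zeta$. So $e^{-\sigma S^0}$ is positive definite for every $\sigma\in\operatorname{supp}\zeta$. Theorem 3 completes the proof. ∎

**Proof of Corollary 5.** Such a function has $\psi(0)=0$, and Theorem 4 applies to $e^{-\lambda\psi}$ for every $\lambda>0$. Its coefficients sum to one, and $c_0=0$ because $\psi$ is unbounded. Hence $\lambda\psi(t)\ge t/4$ for all $\lambda>0$, which is impossible for $t>0$. ∎

**Proof of Proposition 6.** By continuity it suffices to consider weights $\rho,\rho'$ on a finite set $X$. By the Markov property of the Ornstein-Uhlenbeck process, the inverse Gram matrix is $D_0-J$, where $D_0$ is diagonal and $J$ has nonnegative entries and zero diagonal. Put $D=D_0+\operatorname{diag}(\rho+\rho')/(2\gamma)$. Up to a positive factor $c(\rho)c(\rho')$, the kernel is

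$$
\det(D-J)^{-2\sigma}=\prod_iD_{ii}^{-2\sigma}\cdot\exp\Big(2\sigma\sum_{j\ge1}\frac1j\operatorname{tr}(D^{-1}J)^j\Big).
$$

The series converges by the Perron-Frobenius theorem, since $D-J>0$. Every negative power of $D_{ii}$ is a Laplace transform in $\rho_i+\rho_i'$, and hence is positive definite. Sums with nonnegative coefficients, products and exponentials preserve this property. ∎

### A.2 Proof of Theorem 9 for non-smooth kernels

Under A1 or A2 we may assume $d=2$. Indeed, the restriction of $K$ to a plane satisfies the same assumption, and restriction of functions is isometric on the span of the $K_x$ with $x$ in that plane.

In this subsection, $K$ satisfies A1 and is not $C^\infty$. It is positive and real-analytic off the diagonal. Its spectral density

$$
\hat K(\omega)=\int(4\pi u)^{-1}e^{-\|\omega\|^2/(4u)}d\eta(u)
$$

is positive, so the $K_x$ are linearly independent. The function $t\mapsto\int e^{-ut^2}d\eta(u)$ is not smooth at $0$. Otherwise, as a characteristic function up to normalization, it would force all moments of $\eta$ to be finite, and $K$ would be $C^\infty$.

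**Lemma 12.** *Every top eigenspace is quadratically independent.*

**Proof.** Let $\tau=\sum_j\tau_j\delta_{x_j}$ with distinct points and $\tau_j\ne0$. Let $F=(f_1,\dots,f_n)^T$ be a basis of the eigenspace. Then $F=\sum_jv_jK_{x_j}$ with $v_j=\tau_jF(x_j)$, and the $v_j$ span $\mathbb R^n$.

Suppose that $F^TqF\equiv0$ for a symmetric matrix $q$. Evaluating at $x_j$ gives $v_j^Tqv_j=0$. Fix $j$ and put $G=F-v_jK_{x_j}$, which is analytic near $x_j$. Then

$$
G^TqG+2(v_j^TqG)K_{x_j}=0.
$$

If $v_j^TqG$ is not identically zero near $x_j$, then it is not identically zero on some line through $x_j$. On that line, $K_{x_j}$ is a bounded quotient of analytic functions, and hence is analytic at $x_j$. This is a contradiction.

Thus $v_j^TqG=\sum_{k\ne j}(v_j^Tqv_k)K_{x_k}$ vanishes near $x_j$. The plane with finitely many points removed is connected, so this function vanishes everywhere. Therefore $v_j^Tqv_k=0$ for all $j,k$, and $q=0$. ∎

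The *diagonal* of a positive trace class operator $Y$ on $\mathcal H$ is the function $x\mapsto\langle K_x,YK_x\rangle$. We call $Y$ *rigid* if it is the unique minimizer of the trace among the positive operators with that diagonal.

The projection $P$ onto a top eigenspace $E=\ker(I-L_\tau)$ is rigid. Indeed, if $Y\ge0$ has the same diagonal, then $\operatorname{tr}(YL_\tau)=\operatorname{tr}(PL_\tau)=\operatorname{tr}P$. Hence

$$
\operatorname{tr}Y-\operatorname{tr}P=\operatorname{tr}[Y(I-L_\tau)]\ge0.
$$

Equality forces the range of $Y$ into $E$, and then $Y=P$ by Lemma 12.

**Lemma 13.** *There are subspaces $U\subset\mathcal H$ of arbitrarily large finite dimension such that $g\otimes g$ is rigid for every nonzero $g\in U$.*

**Proof.** (i) *Angular energy.* The density $\hat K$ is radially nonincreasing and integrable on $\mathbb R^2$. Hence $\|\omega\|^2\hat K(\omega)$ is bounded and tends to zero at infinity. Each $f\in\mathcal H$ has the form

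$$
f(x)=\int e^{i\omega\cdot x}\phi(\omega)\hat K(\omega)\,d\omega,\qquad\|f\|^2=\int|\phi|^2\hat K\,d\omega .
$$

By Plancherel's theorem, $\nabla$ is bounded from $\mathcal H$ to $\mathcal L^2(\mathbb R^2)$. It is compact into $\mathcal L^2(B_R)$, where $B_R$ is the disc of radius $R$ about the origin. Indeed, the frequencies $\|\omega\|\le\Omega$ contribute a Hilbert-Schmidt operator, and the norm of the remainder tends to zero as $\Omega\to\infty$.

Use polar coordinates $(t,\theta)$. Rotations act unitarily, so $\mathcal H=\bigoplus_{\ell\ge0}\mathcal H_\ell$, where $\mathcal H_\ell$ consists of the functions in $\mathcal H$ of the form $A(t)\cos\ell\theta+B(t)\sin\ell\theta$. For a bounded radial weight $w\ge0$ of compact support, define

$$
Q_w(f)=\int|\partial_\theta f|^2w\,dx,\qquad
\lambda_\ell(w)=\max\{Q_w(f):f\in\mathcal H_\ell,\ \|f\|=1\}.
$$

The form $Q_w$ is compact, and the spaces $\mathcal H_\ell$ are orthogonal for it. So $\lambda_\ell(w)\to0$ as $\ell\to\infty$, and the norm of $Q_w$ is $\max_\ell\lambda_\ell(w)$.

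(ii) *Many maximizing modes.* Let $w^R=R^{-2}\mathbf 1_{B_R}$. For fixed $\ell$, a Hilbert-Schmidt bound gives

$$
\lambda_\ell(w^R)\le\ell^2R^{-2}\Big(\iint_{B_R\times B_R}K^2\Big)^{1/2}\longrightarrow0\qquad(R\to\infty).
$$

On the other hand, for $y=(R/2,0)$ we have $\partial_\theta K_y=(R/2)\,\partial_2K_y$. Hence

$$
Q_{w^R}(K_y)\ge\frac14\int_{B_{R/2}}|\partial_2K_0|^2dx,
$$

and $\max_\ell\lambda_\ell(w^R)$ stays bounded away from zero.

Fix $m$. By these two estimates, we can choose successively multiples $w_1,\dots,w_m$ of weights $w^R$, and integers $0=N_0<\dots<N_m$, such that with $I_j=(N_{j-1},N_j]$,

$$
\max_{\ell\in I_j}\lambda_\ell(w_j)=1,\qquad\lambda_\ell(w_j)\le\frac1{2m}\quad(\ell\notin I_j).
$$

On $[0,1]^m$, the function $c\mapsto\max_{\ell\in I_j}\lambda_\ell(\sum_ic_iw_i)$ is continuous. It is at most $1/2$ when $c_j=0$ and at least $1$ when $c_j=1$. By the Poincaré-Miranda theorem, all $m$ of these functions equal $1$ at some point $c$.

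Put $w=\sum_ic_iw_i$. For $\ell>N_m$ we have $\lambda_\ell(w)\le1/2$. Therefore $Q_w(f)\le\|f\|^2$ on $\mathcal H$, with equality exactly on a finite-dimensional space $U$ of dimension at least $m$.

(iii) *Restriction to arcs.* For $\ell\ge1$, the reproducing kernel of $\mathcal H_\ell$ is

$$
2\cos\ell(\theta-\theta')\int e^{-u(t^2+t'^2)}\,\mathrm I_\ell(2utt')\,d\eta(u),
$$

where $\mathrm I_\ell$ is the modified Bessel function. The integral is strictly positive for $t,t'>0$. By the Perron-Frobenius theorem for compact integral operators, the maximizers in $\mathcal H_\ell$ have the form $\phi_\ell(t)(\alpha\cos\ell\theta+\beta\sin\ell\theta)$ for a single profile $\phi_\ell\ge0$. The eigenvalue equation gives $\phi_\ell(t)>0$ for all $t>0$. Consequently, a function in $U$ that vanishes on an arc of a circle about the origin is zero.

(iv) *Rigidity.* Let $0\ne g\in U$, and let $Y=\sum_jF_j\otimes F_j$ have diagonal $g^2$. The map $F=(F_j):\mathbb R^2\to\ell^2$ satisfies $|F|=|g|$. Since $\sum_jQ_w(F_j)<\infty$, it is absolutely continuous on almost every circle where $w>0$. On these circles $|\partial_\theta F|\ge|\partial_\theta|F||=|\partial_\theta g|$ almost everywhere. Hence

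$$
\operatorname{tr}Y\ge\sum_jQ_w(F_j)\ge Q_w(g)=\|g\|^2 .
$$

If equality holds, then every $F_j$ lies in $U$, and on some circle $|\partial_\theta F|=|\partial_\theta|F||$ almost everywhere. Take an arc of this circle on which $g\ne0$. There

$$
|\partial_\theta F|^2=(\partial_\theta|F|)^2+|F|^2\,\big|\partial_\theta(F/|F|)\big|^2,
$$

so $F=gv$ on the arc for a fixed unit vector $v$. By (iii), $F_j=v_jg$ everywhere. Thus $Y=g\otimes g$. ∎

**Proof of Theorem 9, non-smooth case.** The measure $\delta_0/\kappa^2$ has a one-dimensional top eigenspace. By Lemma 12, it suffices to pass from a top eigenspace $E$ of dimension $n$ to one of dimension at least $n+1$.

Let $f_1,\dots,f_n$ be an orthonormal basis of $E$, and let $P$ be the projection onto $E$. Take $U$ as in Lemma 13, reduced to dimension $n+1$, and identify its unit sphere with $\mathbb S^n$.

(i) *A family of semidefinite programs.* Let $Z_k$ be increasing finite subsets of $\mathbb R^2$ with dense union, and let $\|y_k\|\to\infty$. Put $X_k=Z_k\cup(Z_k+y_k)$ and $\Theta_kf=f(\cdot-y_k)$. The operators $\Theta_k$ are unitary and tend weakly to zero, because $K$ vanishes at infinity. For $g\in\mathbb S^n$, set

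$$
u_{k,g}=\sum_if_i^2+(\Theta_kg)^2+k^{-1}K_0^2>0.
$$

Let $\mathcal Y_k(g)$ be the set of minimizers of $\operatorname{tr}Y$ among the positive operators on $\mathcal H_{X_k}$ whose diagonal equals $u_{k,g}$ on $X_k$. We extend these operators by zero to $\mathcal H$. The compression of $P+\Theta_kg\otimes\Theta_kg+k^{-1}K_0\otimes K_0$ is feasible, so the minimum is at most $n+1+\kappa^2/k$.

The program is strictly feasible, since the $K_x$ are linearly independent and $u_{k,g}>0$. By semidefinite duality, there is a signed measure $\tau$ on $X_k$ such that $L_\tau\le I$ and $\operatorname{tr}[Y(I-L_\tau)]=0$ for all $Y\in\mathcal Y_k(g)$. The range of each minimizer therefore lies in a top eigenspace. It remains to find a minimizer of rank at least $n+1$.

(ii) *Decoupling.* The optimal value is a finite convex function of the prescribed diagonal on the open positive orthant, and hence is continuous. So $\mathcal Y_k$ has nonempty convex values and compact graph. Moreover, $\mathcal Y_k(-g)=\mathcal Y_k(g)$. Lemma 16 applies to

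$$
g\longmapsto\left\{\left(\langle f_i,Y\Theta_kg\rangle\right)_{i=1}^n:\ Y\in\mathcal Y_k(g)\right\}.
$$

It gives $g_k\in\mathbb S^n$ and $Y_k\in\mathcal Y_k(g_k)$ such that

$$
\langle f_i,Y_k\Theta_kg_k\rangle=0,\qquad i=1,\dots,n. \tag{3}
$$

(iii) *Passing to the limit.* Along a subsequence, $g_k\to g$, while $Y_k\to Y'$ and $\Theta_k^*Y_k\Theta_k\to Y''$ in the weak operator topology. The diagonals of $Y'$ and $Y''$ are $\sum_if_i^2$ and $g^2$ on $\bigcup_kZ_k$, and hence everywhere by continuity.

For each finite-rank orthogonal projection $\Pi$,

$$
\|\Pi+\Theta_k\Pi\Theta_k^*\|\le1+\|\Pi\Theta_k\Pi\|\longrightarrow1.
$$

It follows that

$$
\operatorname{tr}(\Pi Y')+\operatorname{tr}(\Pi Y'')=\lim_k\operatorname{tr}\left[Y_k(\Pi+\Theta_k\Pi\Theta_k^*)\right]\le n+1.
$$

Thus $\operatorname{tr}Y'+\operatorname{tr}Y''\le n+1$. Since $P$ and $g\otimes g$ are rigid, $Y'=P$ and $Y''=g\otimes g$. Together with (3), this shows that the matrix of the form $Y_k$ on the vectors $f_1,\dots,f_n,\Theta_kg_k$ tends to the identity. Hence $Y_k$ has rank at least $n+1$ for large $k$. ∎

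### A.3 Proof of Theorem 9 for smooth kernels

**Proof under A2.** This case includes the smooth kernels satisfying A1. Again take $d=2$. The map $\Phi(x)=K_x$ is smooth. Its derivatives at $0$ are linearly independent, because no nonzero polynomial vanishes on the support of the spectral measure.

(i) *A polynomial model.* Let $n\ge2$. Choose affine functions $\ell_1,\dots,\ell_n$ whose zero lines are in general position, and let $Z$ be the set of their $\binom n2$ intersection points. Interpolation on $Z$ by polynomials of degree at most $n-2$ is uniquely solvable (Chung and Yao, 1977). Its Lagrange basis $(l_z)_{z\in Z}$ consists of multiples of the products $\prod_{k\ne i,j}\ell_k$.

The polynomials $p_i=\prod_{j\ne i}\ell_j$ are quadratically independent. Indeed, a relation reads $\sum_{i,j}q_{ij}/(\ell_i\ell_j)=0$. The double poles give $q_{ii}=0$. Multiplying by $\ell_i\ell_j$ and evaluating at the intersection of these two lines then gives $q_{ij}=0$. By a dimension count, the $p_i$ are a basis of the polynomials of degree at most $n-1$ that vanish on $Z$. Choose a set $X$ of $\binom{n+1}2$ points on which their products are linearly independent.

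(ii) *Approximation in $\mathcal H$.* The coefficient of $x^\alpha$ in $\sum_zl_z(x)\Phi(\varepsilon z)$ is $\varepsilon^{|\alpha|}\partial^\alpha\Phi(0)/\alpha!+O(\varepsilon^{n-1})$. Hence the projection $\Pi_\varepsilon$ onto $\mathcal H_{\varepsilon Z}^\perp$ converges in norm to the projection $\Pi$ onto $\{\partial^\alpha\Phi(0):|\alpha|\le n-2\}^\perp$. Subtracting the interpolant and using Taylor's formula gives

$$
\varepsilon^{1-n}\Pi_\varepsilon\Phi(\varepsilon x)\longrightarrow
\phi_x:=\sum_{|\alpha|=n-1}\Big(x^\alpha-\sum_zl_z(x)z^\alpha\Big)\frac{\Pi\partial^\alpha\Phi(0)}{\alpha!}=\sum_{i=1}^np_i(x)v_i,
$$

where $v_1,\dots,v_n$ are linearly independent. Put

$$
W=\Big(I+\lambda\sum_{z\in Z}\Phi(\varepsilon z)\otimes\Phi(\varepsilon z)\Big)^{-1/2},\qquad
\phi_x'=\varepsilon^{1-n}W\Phi(\varepsilon x).
$$

Since $W\to\Pi_\varepsilon$ as $\lambda\to\infty$, we can make $\phi_x'$ arbitrarily close to $\phi_x$ for all $x\in X$.

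(iii) *An exact eigenspace.* Let $E=\operatorname{span}\{v_i\}$. The operators $\phi_x\otimes\phi_x$, $x\in X$, form a basis of $\operatorname{Sym}(E)$, so the projection onto $E$ is a combination of them. Lemma 15 gives an operator $T''=\sum_xc_x\,\phi_x'\otimes\phi_x'\le I$ such that $E'=\ker(I-T'')$ has dimension $n$, and such that the compressions of the $\phi_x'\otimes\phi_x'$ span $\operatorname{Sym}(E')$. Set

$$
\tau=\varepsilon^{2-2n}\sum_{x\in X}c_x\delta_{\varepsilon x}-\lambda\sum_{z\in Z}\delta_{\varepsilon z}.
$$

Then $W(I-L_\tau)W=I-T''$, so $WE'$ is a top eigenspace. It is quadratically independent because $(Wf)(\varepsilon x)=\varepsilon^{n-1}\langle f,\phi_x'\rangle$. ∎

**Proof under A3.** Rescale so that $K(x,y)=e^{-(x-y)^2/2}$. The functions $e_j=x^je^{-x^2/2}/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$. Define $B_m$ by letting $\langle f,B_mg\rangle$ be the coefficient of $x^m$ in $e^{x^2}fg$. Thus

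$$
B_me_j=\frac{e_{m-j}}{\sqrt{j!\,(m-j)!}}\quad(j\le m),\qquad B_me_j=0\quad(j>m).
$$

We first construct, for each $n$, a finite combination $T\le I$ of the $B_m$ with $m$ even, such that $E=\ker(I-T)$ is a quadratically independent space of even functions of dimension $n$. For $n=1$, take $T=B_0$.

Given $T$ and $E$, quadratic independence provides even indices $m_1,m_2,\dots$ for which the compressions of the $B_{m_i}$ form a basis of $\operatorname{Sym}(E)$. Let $m_0$ bound these indices and those occurring in $T$. For even $N>2m_0$, the operator $N!\,B_{2N}$ maps $e_j$ to $c_je_{2N-j}$ for $j\le2N$, where

$$
c_j^2=\binom{2N}{j}\Big/\binom{2N}{N}.
$$

It preserves $\mathcal H'=\operatorname{span}\{e_j:m_0<j<2N-m_0\}$. On $\mathcal H'$ its largest eigenvalue is $1$, with eigenspace $\mathbb Re_N$. On $\mathcal H'^\perp$ its norm tends to zero as $N\to\infty$. The operators $T$ and $B_{m_i}$ vanish on $\mathcal H'$.

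For large $N$, Lemma 15 applied to the part on $\mathcal H'^\perp$ gives

$$
T''=T+N!\,B_{2N}+\sum_it_iB_{m_i}\le I.
$$

The space $\ker(I-T'')$ has a basis $e_N,f_1',\dots,f_n'$, with $f_i'\in\mathcal H'^\perp$ close to a basis of $E$. It is invariant under reflection and close to a space of even functions, so it consists of even functions.

Write $e^{x^2/2}f_i'=p_i+O(x^{2N-m_0})$ at $x=0$, with $\deg p_i\le m_0$. The products $p_ip_j$ are linearly independent for large $N$. Any quadratic relation in the new eigenspace has the form $\sum q_{ij}f_i'f_j'+e_Nf=0$, with $f$ in that eigenspace. After multiplication by $e^{x^2}$, the terms of degree at most $2m_0$ give $q=0$, and then $f=0$. This completes the induction.

Finally, $B_m$ is a Taylor coefficient of $x\mapsto e^{x^2}K_x\otimes K_x$. For even $m$, central differences approximate it in norm by operators $L_\tau$ with $\tau$ even and finitely supported. Apply Lemma 15 to these approximations of $T$ and the $B_{m_i}$. The result is an even measure with an $n$-dimensional top eigenspace, which consists of even functions as above. Compressions of operators $L_\tau$ span all symmetric operators on this space, so it is quadratically independent. ∎

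### A.4 Proofs for the Gaussian process setting

**Proof of Theorem 10.** For the Cauchy law, $\hat\nu(\omega)=e^{-|\omega|}$, and Proposition 6 applies.

For the Gaussian law, $K$ satisfies A3. Sufficiency was proved for all Gaussian measures in the proof of Theorem 3. For necessity, repeat the proof of Proposition 8 with $a=b=0$, the even measure $\tau$ from Theorem 9, a symmetric set $X$, and even weights $z$. Positive even weights are spectral measures, so step (i) applies without Lemma 11. The space $E$ consists of even functions, so symmetrizing $h$ does not change $A_h$. Thus the even weights still map onto $\operatorname{Sym}(E)$, and the remaining steps are unchanged. Letting $n\to\infty$ gives $4\sigma\in\mathbb N$. ∎

### A.5 Miscellaneous technical results

The first lemma is a form of the continuation principle of Calabi (1953).

**Lemma 14.** *Let $V\subset\mathbb C^N$ be open and connected, and let $k$ be holomorphic in $(z,\bar w)$ on $V\times V$. If $k$ is positive definite on a nonempty relatively open subset of $V\cap\mathbb R^N$, then it is positive definite on $V$. Likewise, a real-analytic kernel on an open convex subset of $\mathbb R^N$ is positive definite if it is so on a nonempty open subset.*

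**Proof.** Given finitely many points of $V$, choose a connected open set $V'$ with compact closure in $V$ that contains them and a real ball $B$ on which $k$ is positive definite. The kernel $k$ defines a bounded integral operator $A$ on the Bergman space of $V'$. It satisfies $k(z,w)=\langle A\beta_w,\beta_z\rangle$, where the $\beta_w$ are the reproducing vectors.

A holomorphic function that vanishes on $B$ is zero, so the $\beta_w$ with $w\in B$ span a dense subspace. Hence $A\ge0$, which proves the first assertion. For the second, extend the kernel to a thin complex neighborhood of any compact convex subset and apply the first. ∎

The next lemma is the usual stability of a transversal multiple eigenvalue (Colin de Verdière, 1988).

**Lemma 15.** *Let $T,B_1,\dots,B_m$ be compact self-adjoint operators with $T\le I$. Suppose that the compressions of the $B_j$ to $E=\ker(I-T)$ form a basis of $\operatorname{Sym}(E)$. If self-adjoint $T',B_j'$ are sufficiently close to $T,B_j$ in norm, then there are real $t_j$ with $T''=T'+\sum_jt_jB_j'\le I$ such that $E'=\ker(I-T'')$ has a basis close to a given basis of $E$. In particular, the compressions of the $B_j'$ form a basis of $\operatorname{Sym}(E')$.*

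**Proof.** The block of $I-T$ on $E^\perp$ is positive and boundedly invertible, and this persists under small perturbations. The Schur complement of $I-T''$ on $E$ depends smoothly on $(t,T',B')$. It vanishes at the unperturbed point, where its derivative in $t_j$ is minus the compression of $B_j$. By the implicit function theorem it vanishes for some $t$ that tends to zero with the perturbation. Then $I-T''\ge0$, and its kernel is the graph over $E$ of an operator of small norm. ∎

The last lemma is the standard set-valued form of the Borsuk-Ulam theorem.

**Lemma 16.** *Let $\Psi$ assign a nonempty convex subset of $\mathbb R^n$ to each point of $\mathbb S^n$. If $\Psi$ has compact graph and $\Psi(-g)=-\Psi(g)$, then $0\in\Psi(g)$ for some $g$.*

**Proof.** Suppose not. For each $g$, some vector has positive inner product with all of $\Psi(g')$ for every $g'$ near $g$. A partition of unity gives a continuous map $e:\mathbb S^n\to\mathbb R^n$ with $\langle e(g),c\rangle>0$ for all $c\in\Psi(g)$. The odd map $g\mapsto e(g)-e(-g)$ has the same property, so it has no zero. This contradicts the Borsuk-Ulam theorem. ∎
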